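\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\renewcommand{\abstractname}{Summary}
\def\Pc{{\rm Pc}}
\def\E{\mathbb{E}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\G{\mathcal{G}}
\def\K{\mathsf{K}}
\def\emp{\varnothing}
\def\sd{\mathbin{\triangle}}

\title{The Strong Converse Exponent for Two-Sender\\ Multiple Access Channels Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Outside the capacity region of a discrete memoryless multiple access channel (MAC), the average probability of correct decoding tends to zero. The best exponent of this decay is called the strong converse exponent, and for one sender it has a single-letter formula. We show that for two senders no algorithm, given the channel and the rates, approximates it within any fixed additive constant. This holds already for deterministic channels, the finite alphabets being part of the input. From a Turing machine we construct a MAC and a rate pair at which the elementary counting bound is attained exactly if the machine halts, and is missed by an exponential factor otherwise. Hence no effectively enumerable family of converse bounds yields the exponent of every MAC. We also express the exponent at a given sum rate through a regularized R\'enyi sum capacity, and show that this capacity is uncomputable for each fixed rational order $1<\alpha<\infty$.
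\end{abstract}

\section{Introduction}\label{sec:intro}

The capacity region of a discrete memoryless multiple access channel (MAC) with two senders has been known since Ahlswede \cite{Ahl}. Outside this region the average error probability tends to one, as Dueck \cite{Dueck} and Ahlswede \cite{Ahl82} proved, and Kosut \cite{Kosut} refined their method to a second-order bound. For general channels, Han \cite{Han} derived the converse from a lower bound on the error probability, which Kubo and Nagaoka \cite{KN} strengthened and carried over to the quantum case. They named two problems as reasons to look for further bounds. One of them, a general formula for classical-quantum MACs, has since been solved \cite{KN26}. The other concerns the exponential speed at which the error probability of a memoryless MAC approaches one. We show that the optimal exponent cannot be computed from the channel.

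Let $W(y|x_1,x_2)$ be a MAC with finite alphabets $\X_1,\X_2,\Y$, and let $W^n$ be its memoryless extension. Logarithms are to base 2. A code of length $n$ transmits independent uniform messages from sets of sizes $M_1$ and $M_2$, and $\Pc$ denotes the probability that both are decoded correctly. Randomized encoding does not increase the optimum. If $A\subset\X_1^n$ and $B\subset\X_2^n$ are the sets of codewords, so that $|A|\le M_1$ and $|B|\le M_2$, the best decoder gives
\begin{align}
\Pc=\frac{\Phi(A,B)}{M_1M_2},\qquad
\Phi(A,B):=\sum_{y\in\Y^n}\max_{x_1\in A,\,x_2\in B}W^n(y|x_1,x_2).\label{eq:pc}
\end{align}
We consider the exponent $\lim_{n}-\frac1n\log\sup\Pc$ in two settings.
\begin{itemize}
\item Setting 1\\ The supremum is over codes with $M_1\ge2^{nR_1}$ and $M_2\ge2^{nR_2}$. The exponent is written $E(R_1,R_2|W)$.
\item Setting 2\\ The supremum is over codes with $M_1M_2\ge2^{nR}$. The exponent is written $E(R|W)$.
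\end{itemize}
Since codes can be concatenated, each limit exists and equals the infimum over $n$. A MAC is \emph{deterministic} if its output is a function $f(x_1,x_2)$. Letting $f$ act letter by letter, we then have $\Phi(A,B)=|f(A,B)|$.

For one sender, Arimoto \cite{Ari} and Dueck and K\"orner \cite{DK} showed that
\begin{align}
E(R|W)=\sup_{1<\alpha<\infty}\frac{\alpha-1}{\alpha}\bigl(R-C_\alpha(W)\bigr),\label{eq:arimoto}
\end{align}
where $C_\alpha$ is the single-letter R\'enyi capacity. For two senders, \eqref{eq:pc} gives at once the \emph{counting bound}
\begin{align}
\Pc\le\frac{2^{nC_\infty}}{M_1M_2},\qquad C_\infty:=\log\sum_{y\in\Y}\max_{x_1,x_2}W(y|x_1,x_2).\label{eq:count}
\end{align}
Both $C_\infty$ and the ordinary sum capacity have single-letter expressions, so one might expect the same of the quantities between them. We prove instead that it is undecidable whether \eqref{eq:count} is exponentially tight at given rates.

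Leditzky et al.\ \cite{LALS} turned two-player games into MACs and showed that the capacity region, although computable, is NP-hard to approximate with high precision. Uncomputability is known for channels with memory \cite{EP}, and has recently been shown for quantum capacity \cite{Xiao} and for Gaussian networks \cite{Gauss}. The closest of these in method is Xiao \cite{Xiao}. Like that paper, we start from the undecidability theorem for subgroup tests of Bowen, Chapman, Lubotzky and Vidick \cite{BCLV,BCV}, let the positions in a block be the points on which permutations act, and let each input letter carry a table about its neighbors. The problem here is to force such permutations to appear with two classical senders and one receiver. Our channel erases its output when a check fails, much as the channels of \cite{LALS} do. It rewards the senders for passing two checks at the price of one, an effect found by Fortnow \cite{Fortnow} and Feige \cite{Feige} in repeated games. The main work is a converse showing that every code which earns this reward contains the permutations.

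In section~\ref{sec:formula} we extend \eqref{eq:arimoto} to two senders with a regularized $C_\alpha$ (Theorem~\ref{theo:formula}). In section~\ref{sec:reduction} we state the reduction from the halting problem (Theorem~\ref{theo:main}), construct the channel and prove the direct part. Section~\ref{sec:converse} proves the converse part. The consequences for computability are drawn in section~\ref{sec:cor}, and section~\ref{sec:end} lists what remains open.

\section{A regularized formula for the exponent in Setting 2}\label{sec:formula}

For $1<\alpha<\infty$ put $\rho=1-1/\alpha$ and define
\begin{align}
G_n:=\max_{p_1,p_2}\sum_{y}\Bigl(\sum_{x_1,x_2}p_1(x_1)p_2(x_2)W^n(y|x_1,x_2)^\alpha\Bigr)^{1/\alpha},\qquad
C_\alpha(W):=\lim_{n\to\infty}\frac{\log G_n}{n\rho},\label{eq:renyi}
\end{align}
where $p_j$ ranges over the distributions on $\X_j^n$. The limit exists because $G_{n+m}\ge G_nG_m$.

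\begin{theo}\label{theo:formula}
For every MAC with finite alphabets,
\begin{align}
\rho\,C_\alpha(W)=\sup_{n}\frac1n\log\Theta_n,\qquad
\Theta_n:=\max_{A,B}\frac{\Phi(A,B)}{(|A||B|)^{1/\alpha}},\label{eq:theta}
\end{align}
and \eqref{eq:arimoto} holds with the definition \eqref{eq:renyi}.
\end{theo}

\begin{proof}
Taking $p_1,p_2$ uniform on $A,B$ and bounding a maximum by an $\ell_\alpha$ norm, as in \cite{Ari}, gives $\Theta_n\le G_n$.

For the other direction we use exponential random weights, as in \cite{LE}. Let $p_1,p_2$ attain $G_n$. Put $U_j(x)=(p_j(x)/\xi_j(x))^{1/\alpha}$, where all the $\xi_j(x)$ are independent exponential variables of mean one. The minimum of independent exponential variables is exponential, so for every function $c\ge0$,
\[
\E\max_xU_j(x)c(x)=\Gamma(\rho)\Bigl(\sum_xp_j(x)c(x)^\alpha\Bigr)^{1/\alpha},\qquad \Gamma(\rho)\ge1.
\]
Apply this to $U_1$, move the expectation over $U_2$ inside the norm by Jensen's inequality, and apply it to $U_2$. With $A_s=\{U_1>s\}$ and $B_t=\{U_2>t\}$ we obtain
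\begin{align*}
G_n&\le\E\sum_y\max_{x_1,x_2}U_1(x_1)U_2(x_2)W^n(y|x_1,x_2)
\le\E\int_0^\infty\!\!\int_0^\infty\Phi(A_s,B_t)\,ds\,dt\\
&\le\Theta_n\int_0^\infty\E|A_s|^{1/\alpha}ds\int_0^\infty\E|B_t|^{1/\alpha}dt .
\end{align*}
Since $\E|A_s|\le s^{-\alpha}$, we have $\E|A_s|^{1/\alpha}\le\min\{|\X_1|^{n/\alpha},s^{-1},s^{-\alpha}\}$, whose integral is $O(n)$. The same holds for $B_t$, so $G_n=O(n^2)\Theta_n$. As $\Theta_{n+m}\ge\Theta_n\Theta_m$, this proves \eqref{eq:theta}.

By \eqref{eq:pc}, $\Theta_n$ is the maximum of $(M_1M_2)^\rho\,\Pc$ over all codes of length $n$. Hence $\sup_R(\rho R-E(R|W))=\rho\,C_\alpha(W)$. The function $E(\cdot|W)$ is nondecreasing, is convex by concatenation, and lies between $0$ and $\max\{R,0\}$. Its slopes therefore lie in $[0,1]$, and Legendre duality gives \eqref{eq:arimoto}.
\end{proof}

\section{A reduction from the halting problem to deterministic MACs}\label{sec:reduction}

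Our main result is the following.

\begin{theo}\label{theo:main}
There is an algorithm which, given a Turing machine and a positive integer $\Lambda$, outputs a surjective function $f:\X_1\times\X_2\to\Y$ of finite sets and positive integers $R_1,R_2,\gamma$ with $R_1+R_2=\log|\Y|+\gamma$, such that the following hold.
\begin{itemize}
\item[(a)] If the machine halts, there are $n$, $A\subset\X_1^n$ and $B\subset\X_2^n$ with $|A|=2^{nR_1}$, $|B|=2^{nR_2}$ and $f(A,B)=\Y^n$.
\item[(b)] If the machine does not halt, there are no $n$, $A\subset\X_1^n$ and $B\subset\X_2^n$ satisfying both
\begin{align}
|f(A,B)|\ge2^{-n\Lambda(\gamma+1)}|\Y|^n\quad\text{and}\quad|f(A,B)|\ge2^{-n(\gamma+1)}|A||B|.\label{eq:good}
\end{align}
\end{itemize}
\end{theo}

\subsection{Tests on permutations}

When a permutation of a finite set is assigned to each letter, $iw$ denotes the image of the point $i$ under the word $w$, read from left to right. For a set $S$ of points, $Sw=\{iw:i\in S\}$.

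The only deep result that we import is the following. It combines \cite[Theorems 7.3 and 7.4]{BCLV} with \cite[Theorem 2.31]{BCV}, and the combination is spelled out in \cite[Proposition 2]{Xiao}. We have replaced the random challenge used there by the conjunction of all challenges of positive probability.

\begin{theo}[\cite{BCLV,BCV}]\label{theo:AL}
From a Turing machine one can compute a finite set $\Sigma_0$ of generators, a finite set $\mathcal F$ of words in the generators and their inverses, a family $\mathcal A$ of subsets of $\mathcal F$, and a rational $\eta_0>0$, with the following property. Given permutations of a nonempty finite set, one for each generator, say that a point $i$ is accepted if $\{w\in\mathcal F:iw=i\}\in\mathcal A$. If the machine halts, there are permutations for which every point is accepted. Otherwise, for all permutations, at least a fraction $\eta_0$ of the points is not accepted.
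\end{theo}

Our channel can certify that a word fixes a point, but not directly that it moves one. We therefore change the form of the test.

\begin{dfn}
A \emph{positive test} consists of a finite alphabet $\Sigma$ with a distinguished letter $J$ and a nonempty finite family $\mathcal H$ of finite sets of words over $\Sigma$. A \emph{model} assigns to each letter a permutation of a common nonempty finite set, where $J$ must be an involution without fixed points. A point $i$ \emph{passes} if there is an $H\in\mathcal H$ such that $iw=i$ for all $w\in H$.
\end{dfn}

\begin{lem}\label{lem:positive}
From a Turing machine one can compute a positive test and a rational $\eta>0$ such that, if the machine halts, all points of some model pass, and otherwise at least a fraction $\eta$ of the points of every model fail.
\end{lem}

\begin{proof}
Add to $\Sigma_0$ the letters $Z_{w,j}$ for $w\in\mathcal F$ and $j=1,2,3$, and call the result $\Sigma_1$. Let $\Sigma$ consist of $J$ and of two letters $s,\bar s$ for each $s\in\Sigma_1$, and write $\bar s$ for $s^{-1}$ in the words of $\mathcal F$. For each $P\in\mathcal A$ and each map $j:\mathcal F\setminus P\to\{1,2,3\}$, put into $\mathcal H$ the set
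\[
\{s\bar s:s\in\Sigma_1\}\ \cup\ P\ \cup\ \{wZ_{w,j(w)}J\bar Z_{w,j(w)}:w\in\mathcal F\setminus P\}.
\]
To make $\mathcal H$ nonempty add also $\{J\}$, through which no point can pass.

Suppose that the machine halts. Take two copies of an action in which every point is accepted, let $J$ exchange the copies, and let each $\bar s$ be the inverse of $s$. For $w\in\mathcal F$, the pairs $\{i,iw\}$ with $iw\ne i$ form disjoint cycles and single edges, so they split into three matchings. Let $Z_{w,j}$ map each pair of the $j$th matching onto an orbit of $J$. If $\{i,iw\}$ is such a pair, then $wZ_{w,j}J\bar Z_{w,j}$ fixes $i$. Thus all points pass.

Conversely, let $\lambda$ be the total length of the words occurring in $\mathcal H$, put $\eta=\eta_0/(1+\lambda)$, and suppose that less than a fraction $\eta$ of the points of a model fail. Then each $\bar s$ differs from $s^{-1}$ on less than a fraction $\eta$ of the points. After every $\bar s$ is replaced by $s^{-1}$, less than a fraction $\eta_0$ fail. The words $w$ and $wZJZ^{-1}$ cannot both fix $i$, since $J$ would then fix $iZ$. Hence every passing point is accepted, and the machine halts by Theorem~\ref{theo:AL}.
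\end{proof}

\subsection{Construction of the channel}

Fix the test of Lemma~\ref{lem:positive}. Let $\mathcal W$ be the set of all words over $\Sigma$, including the empty word $\emp$, that are no longer than the longest word occurring in $\mathcal H$. Put $d=|\Sigma|+|\mathcal W|-1$. For an integer $h\ge16$, which is fixed at the end of section~\ref{sec:converse}, define
\begin{align}
g_e=h^{d+1-e},\quad t_e=h^{d+e}\quad(1\le e\le d),\qquad
\theta=2h^d,\quad \ell=h^{2d},\quad L=h^{3d}.\label{eq:param}
\end{align}

Each channel use consists of two \emph{cells}. In each cell, sender 1 chooses $\ell$-bit \emph{fields} $u_w$ $(w\in\mathcal W)$ and $v_s$ $(s\in\Sigma\cup\{\emp\})$, subject to two restrictions:
\begin{itemize}
\item[(A1)] in each cell there is an $H\in\mathcal H$ such that $u_w=u_\emp$ for all $w\in H$;
\item[(A2)] the field $v_J$ of each cell equals the field $v_\emp$ of the other cell.
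\end{itemize}
There are $d$ \emph{links}, numbered $e=1,\dots,d$ in any order. Each has a direction $s\in\Sigma$ and two lists $c_e^+,c_e^-$ of fields:
\begin{align}
&\text{one link for each } s\in\Sigma, && c_e^+=v_s, && c_e^-=v_\emp;\label{eq:link1}\\
&\text{one link for each nonempty word } sw\in\mathcal W, && c_e^+=(u_{sw},v_s), && c_e^-=(u_w,v_\emp).\label{eq:link2}
\end{align}
For each cell, link and sign, sender 1 also chooses an $L$-bit string $r_e^\pm$, and sender 2 chooses strings $p_e^\pm,q_e^\pm,z_e^\pm$ of $L$, $t_e$ and $g_e$ bits respectively. This completes the description of $\X_1$ and $\X_2$.

Each cell has $2d$ \emph{checks} $(e,\pm)$. The \emph{values} of the two senders in such a check are
\[
a=(r_e^\pm,c_e^\pm),\qquad b=(p_e^\pm,q_e^\pm,z_e^\pm).
\]
Each has at least $L$ and at most $L+2h^{2d}\le2L$ bits. We say that $a$ and $b=(p,q,z)$ \emph{match} if $z=F_e(a,p,q)$, where $F_e$ is given by the next lemma. Its proof is the random construction of Chor and Goldreich \cite{CG}.

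\begin{lem}\label{lem:hash}
One can compute a function $F_e$ with the following property. If $a$ and $b$ are independent random values, then the probability that they match and that both outcomes have probability at most $2^{-\theta}$ is at most $2^{1-g_e}$.
\end{lem}

\begin{proof}
A nonnegative vector with sum at most one and entries at most $2^{-\theta}$ is dominated by a mixture of uniform distributions on sets of size $2^\theta$. So it suffices that every two sets of size $2^\theta$ contain at most $2\mu$ matching pairs, where $\mu=2^{2\theta-g_e}$. For a uniformly random $F_e$, the number of matching pairs is a sum of independent indicators, indexed by $(a,p,q)$, and has mean $\mu$. It exceeds $2\mu$ with probability at most $\exp(-\mu/3)$. There are at most $2^{4L2^\theta}$ pairs of sets, and $\mu/3\ge4L2^\theta$ because $2^{h^d}\ge12h^{3d}$. Hence a suitable $F_e$ exists, and exhaustive search finds it.
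\end{proof}

The \emph{visible} strings of a cell are
\[
u_\emp,\ v_\emp,\ (r_e^+)_e\quad\text{for sender 1},\qquad (q_e^+,p_e^-)_e\quad\text{for sender 2}.
\]
If the values match in all checks of both cells, the output $f(x_1,x_2)$ is the list of all visible strings. Otherwise the channel use is \emph{rejected}, and the output is the all-zero string of the same length. The function $f$ is surjective, since one may take $u_w=u_\emp$ for all $w$ and choose the strings $z_e^\pm$ last. We put
\[
R_1=2(2\ell+dL),\qquad R_2=2\sum_e(L+t_e+g_e),\qquad\gamma=2\sum_eg_e ,
\]
so that $R_1+R_2=\log|\Y|+\gamma$.

Sender 2 has to guess $2\gamma$ bits $z$ per channel use, but the excess rate is only $\gamma$. The next subsection shows how one guess can serve two checks.

\subsection{The direct part}

\begin{proof}[Proof of Theorem~\ref{theo:main}(a)]
Take a model in which all points pass. Let it have $2n$ points, and identify them with the cells of $n$ channel uses so that the two cells of each use form an orbit of $J$. We write $u_w(i)$ for the field $u_w$ of cell $i$, and similarly for the other strings.

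Sender 1 chooses its visible strings freely and sets
\[
u_w(i)=u_\emp(iw),\qquad v_s(i)=v_\emp(is),\qquad r_e^-(is)=r_e^+(i),
\]
where in the last equation $s$ is the direction of $e$. Then (A1) and (A2) hold, there are $2^{nR_1}$ codewords, and the value of sender 1 in check $(e,+)$ of cell $i$ equals its value in check $(e,-)$ of cell $is$. For each $e$ and $i$, sender 2 chooses one triple $(p,q,z)$ freely and uses it in both of these checks. This gives $2^{nR_2}$ codewords.

Let $y\in\Y^n$. Read as a list of visible strings, $y$ specifies a codeword of sender 1. It also specifies $p$ and $q$ in every triple, since $q$ is visible at $i$ and $p$ at $is$. Choosing $z=F_e(a,p,q)$ makes both checks match, and the output is $y$.
\end{proof}

\section{A converse bound for the constructed MACs}\label{sec:converse}

We now prove Theorem~\ref{theo:main}(b). Assume that $A$ and $B$ satisfy \eqref{eq:good}. We shall construct a model in which few points fail. Cartesian powers of $A$ and $B$ also satisfy \eqref{eq:good}, so $n$ may be taken as large as we wish while the channel stays fixed. Throughout this section, the constants in $O(\cdot)$ depend only on $d$ and $\Lambda$ and can be computed from them.

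\subsection{Choice of a pair of codewords}

Choose one pair $(x_1,x_2)\in A\times B$ for each output in $f(A,B)$. Classify these pairs by their set of rejected channel uses, and let $\G$ be the largest class, so that $|\G|\ge2^{-n}|f(A,B)|$. If its pairs have $n'$ rejected uses, then $|\G|\le|\Y|^{n-n'}$. Since $\log|\Y|\ge h^{3d}$ and $\gamma=O(h^d)$, \eqref{eq:good} gives $n'=O(nh^{-2d})$.

Let $\Omega$ be the set of cells of the other channel uses and $N=|\Omega|=2(n-n')$. We take $h$ large enough that $N\ge n$. Let $V_j$ be the list of visible strings of $x_j$ on $\Omega$, and let $\nu_j$ be its length in bits. A pair in $\G$ is determined by $(V_1,V_2)$, and \eqref{eq:good} gives
\begin{align}
\log|\G|\ge\nu_1+\nu_2-O(Nh^d),\qquad
\log\frac{|A||B|}{|\G|}\le n(\gamma+2)\le N\sum_eg_e+O(N).\label{eq:G}
\end{align}

It is convenient to describe information in a single pair by Kolmogorov complexity \cite{LV}. Let $\K(x|y)$ be the length of a shortest program that prints $x$ when given $y$ together with the channel, $A$, $B$ and $\Omega$. We use two standard facts. For each $y$, fewer than $2^k$ strings have $\K(x|y)<k$. Also, the chain rule
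\[
\K(x,y|z)=\K(x|z)+\K(y|x,z)
\]
holds up to an error logarithmic in the lengths of $x$ and $y$. We take $n$ so large that these errors, and the lengths of the fixed programs used below, are at most $N$.

For a link $e$ and a set $S\subset\Omega$, the \emph{schedule} $(e,S)$ is the following list of checks, with a fixed order inside each stage.
\begin{itemize}
\item Stage I: the checks $(e',-)$ of all cells of $\Omega$, for all $e'<e$.
\item Stage II: the checks $(e,+)$ of the cells of $S$.
\item Stage III: the checks $(e,-)$ of all cells of $\Omega$.
\end{itemize}
The \emph{speaker} is sender 1 in a check with sign $+$ and sender 2 in a check with sign $-$. The other sender is the \emph{listener}.

Given a pair $(x_1,x_2)$, we go through the schedule and keep a current set of codewords for each sender, starting with $A$ and $B$. At each check, a value is \emph{heavy} if more than a fraction $2^{-\theta}$ of its sender's current set has that value in this check. Being heavy or not is the \emph{status} of a value. The check is \emph{light} if neither the value of $x_1$ nor that of $x_2$ is heavy. If these two values do not match, we stop. Otherwise we shrink both sets. The speaker keeps the codewords having the spoken value. The listener keeps those whose value matches the spoken value and has the same status as the listener's actual value. The \emph{weight} of a check $(e',\pm)$ is $g_{e'}$.

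\begin{lem}\label{lem:pair}
There is a pair $(x_1,x_2)\in\G$ such that
\begin{align}
\K(V_1|x_2)\ge\nu_1-O(Nh^d),\qquad\K(V_2|x_1)\ge\nu_2-O(Nh^d),\label{eq:incomp}
\end{align}
and such that in every schedule the light checks have total weight at most $N\sum_eg_e+O(N)$.
\end{lem}

\begin{proof}
A pair in $\G$ is determined by $(x_1,V_2)$, so $|\G|\le|A|2^{\nu_2}$, and \eqref{eq:G} gives $\log|B|\le\nu_2+O(Nh^d)$. A pair is also determined by $(V_1,x_2)$, so at most $|B|2^{\nu_1-\Delta}$ pairs in $\G$ have $\K(V_1|x_2)<\nu_1-\Delta$. By \eqref{eq:G} this number is at most $|\G|/4$ for some $\Delta=O(Nh^d)$. The same argument applies to $V_2$.

Now fix a schedule and draw $(x_1,x_2)$ uniformly from $A\times B$. By induction, the pairs that reach a check with a given history of spoken values and statuses form exactly the product of the two current sets. Given this history the two codewords are therefore independent and uniform on those sets. By Lemma~\ref{lem:hash}, a check of weight $g$ is light and matching with conditional probability at most $2^{1-g}$. Whether an earlier check was light is part of the history, and a schedule has at most $(d+1)N$ checks. So for a fixed set of checks of total weight $\omega$, the probability that the pair completes the schedule and that all checks in the set are light is at most $2^{(d+1)N-\omega}$.

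There are at most $d\,2^{(d+2)N}$ choices of a schedule and a set of its checks, and every pair in $\G$ completes every schedule. Hence all but $|\G|/4$ pairs in $\G$ have light weight at most $\log(|A||B|/|\G|)+O(N)$ in every schedule. Together with \eqref{eq:G} this proves the lemma.
\end{proof}

This pair is fixed from now on.

\subsection{Transfer of information along a link}

For a field or list of fields $c$, let $c(S)$ denote the set $S\subset\Omega$ together with the contents of $c$ in its cells. Let $r^+$ be the list of all strings $r_e^+$ on $\Omega$, and put
\[
\kappa(x|y):=\K(x|y,x_2,r^+)/\ell .
\]
We omit $y$ when it is empty. Write $X\lesssim X'$ for $X\le X'+O(N/h)$, and say that $y$ \emph{determines} $x$ if $\kappa(x|y)\lesssim0$. Naming a subset of $\Omega$ takes $N$ bits, which is negligible on this scale, and so is writing out $O(N/h)$ fields. Thus $\kappa(c(S))\lesssim|S|$ for a single field $c$. Since $V_1$ consists of $r^+$, $u_\emp(\Omega)$ and $v_\emp(\Omega)$, \eqref{eq:incomp} gives
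\begin{align}
\kappa\bigl(u_\emp(\Omega),v_\emp(\Omega)\bigr)\gtrsim2N.\label{eq:free}
\end{align}
We shall often use the following remark. If a collection of $m$ field contents has $\kappa\gtrsim m$, then any $k$ of them have $\kappa\gtrsim k$, even given the others, because the others can be written out in full.

\begin{lem}\label{lem:transfer}
For every link $e$ and every $S\subset\Omega$ there is a set $T_e(S)\subset\Omega$ such that $|T_e(S)|\gtrsim|S|$ and $c_e^+(S)$ determines $c_e^-(T_e(S))$.
\end{lem}

\begin{proof}
Consider the schedule $(e,S)$. The schedule and all statuses can be written in $O(N)$ bits. From these data, the codeword of the other sender, and a sender's own earlier spoken values, one can compute that sender's current set. There are fewer than $2^\theta$ heavy values, so a heavy value can then be specified by $\theta$ bits.

We bound three numbers of heavy values by describing $V_j$ given the other codeword and comparing with \eqref{eq:incomp}. Each description begins with the schedule and the statuses, and ends with those bits of $V_j$ that have not yet been recovered.

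\emph{Spoken values of either sender $j$.} List them in order, using $\theta$ bits for each heavy one and writing the others in full. Each spoken value contains its own $L$ bits of $V_j$, namely a string $r_e^+$ or $p_{e'}^-$, and at most $2h^{2d}$ further bits. If $k$ of them are heavy, the description has length at most $\nu_j-k(L-\theta)+O(Nh^{2d})$. Hence $k=O(N/h^d)$.

\emph{Values of sender 1 in stage I.} Sender 1 has not yet spoken, and each of these values contains the visible field $v_\emp$ of its cell. If $k$ of them are heavy, they lie in at least $k/d$ cells. Specifying one heavy value in each such cell gives a description of length at most $\nu_1-(k/d)(\ell-\theta)+O(N)$. Hence $k=O(N/h^d)$.

\emph{Values of sender 2 in stage II.} Write the spoken values of stage I in full. Each has at most $2t_e/h$ bits besides its visible part, since $e'<e$. Each heavy value in stage II then yields the $t_e$ visible bits $q_e^+$ at the cost of $\theta$ bits. If there are $k$ such values, the length is at most $\nu_2-k(t_e-\theta)+O(Nt_e/h)$. As $h^d\le t_e/h$, we get $k=O(N/h)$.

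Let $T=T_e(S)$ be the set of cells at which the value of sender 1 in stage III is heavy. All other heavy values have been counted above. Since all weights are at most $h^d$ and $g_e\ge h$, the checks containing them have total weight $O(Ng_e/h)$. The light checks thus have total weight at least
\[
N\sum_{e'<e}g_{e'}+g_e|S|+g_e(N-|T|)-O(Ng_e/h).
\]
By Lemma~\ref{lem:pair} and \eqref{eq:param}, this weight is at most $N\sum_{e'\le e}g_{e'}+O(Ng_e/h)$. Therefore $|T|\gtrsim|S|$.

Finally, the spoken values of sender 1 are known from $r^+$ and $c_e^+(S)$. Given these and $x_2$, all its heavy values in stage III are specified by $\theta N+O(N)=O(\ell N/h)$ bits, and they contain $c_e^-(T)$.
\end{proof}

\subsection{From maps of sets to permutations}

Lemma~\ref{lem:transfer} relates large sets of cells. To pass to single cells we use the linearity test, in the following form \cite{BCHKS}: every $\varphi:\mathbb F_2^N\to\mathbb F_2$ differs from some linear function on a fraction of the points that is at most $\Pr\{\varphi(x)+\varphi(x')\ne\varphi(x+x')\}$, where $x,x'$ are independent and uniform.

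\begin{lem}\label{lem:perm}
Let $T$ map subsets of $\Omega$ to subsets of $\Omega$. Suppose that $|T(S)|\ge|S|-\delta$ for all $S$, and that $|T(S)\cap T(S')|\le\delta$ for all disjoint $S,S'$. Then there is a permutation $\pi$ of $\Omega$ such that $|T(S)\sd\pi(S)|=O(\delta)$ for all $S$, with an absolute constant.
\end{lem}

\begin{proof}
Call two sets close if their symmetric difference has $O(\delta)$ elements. Two sets $S,S'$ divide $\Omega$ into four atoms. The images of the atoms have total size at least $N-4\delta$ and pairwise intersections of size at most $\delta$. So they cover all but $O(\delta)$ points, and each has the size of its atom up to $O(\delta)$. If $U$ is a union of atoms, then $T(U)$ has at least $|U|-\delta$ points and meets the images of the other atoms in $O(\delta)$ points. It is therefore close to the union of the images of the atoms in $U$. Consequently $|T(S)|=|S|+O(\delta)$, and $T(S\sd S')$ is close to $T(S)\sd T(S')$.

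Identify sets with vectors in $\mathbb F_2^\Omega$ and apply the linearity test to each coordinate of $T$. This gives a matrix $T'$ with $\E|T(S')\sd T'S'|=O(\delta)$ for uniform $S'$. For fixed $S$, both $S'$ and $S\sd S'$ are uniform. It follows that $T(S)$ is close to $T'S$ for every $S$, and in particular
\begin{align}
|T'S|=|S|+O(\delta)\quad\text{for all }S.\label{eq:size}
\end{align}

Average \eqref{eq:size} over uniform $S$. Each nonzero row of $T'$ contributes $1/2$ to the left side, so only $O(\delta)$ rows are zero. Next let $S$ contain each point independently with probability $1/4$. A row with a single one contributes $1/4$, and a row with more ones contributes at least $3/8$. Hence all but $O(\delta)$ rows have a single one. Let $\Omega_1$ be the set of these rows, and let $\phi(j)$ be the position of the one in row $j$. For $S=\phi(\Omega_1)$ we have $T'S\supset\Omega_1$, so $|\phi(\Omega_1)|\ge N-O(\delta)$ by \eqref{eq:size}. Thus $\phi$ agrees with the inverse of a permutation $\pi$ outside $O(\delta)$ points, and $T'S$ is close to $\pi(S)$ for every $S$.
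\end{proof}

\subsection{Construction of a model}

\begin{proof}[Proof of Theorem~\ref{theo:main}(b)]
We first assign to each $s\in\Sigma$ a permutation of $\Omega$ such that
\begin{align}
v_s(S)\text{ determines }v_\emp(Ss)\quad\text{for all }S\subset\Omega.\label{eq:v}
\end{align}
For $s=J$ take the exchange of the two cells of each channel use. Then \eqref{eq:v} holds by (A2). For $s\ne J$ let $T=T_e$, where $e$ is the link \eqref{eq:link1} of $s$. Lemma~\ref{lem:transfer} with $S=\Omega$ and \eqref{eq:free} give $\kappa(v_s(\Omega))\gtrsim N$. Let $S,S'$ be disjoint and put
\[
x=v_s(S),\qquad x'=v_s(S'),\qquad z=v_\emp\bigl(T(S)\cap T(S')\bigr).
\]
Each of $x$ and $x'$ determines $z$. The chain rule gives
\[
\kappa(z)+\kappa(x,x')\lesssim\kappa(x,z)+\kappa(x',z)\lesssim|S|+|S'|.
\]
But $\kappa(x,x')\gtrsim|S|+|S'|$ and $\kappa(z)\gtrsim|T(S)\cap T(S')|$. Hence $|T(S)\cap T(S')|\lesssim0$, and Lemma~\ref{lem:perm} with $\delta=O(N/h)$ provides a permutation satisfying \eqref{eq:v}. These permutations form a model on $\Omega$.

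By \eqref{eq:v} we have $\kappa(v_s(\Omega),v_\emp(\Omega))\lesssim N$, while $\kappa(v_\emp(\Omega))\gtrsim N$. So by the chain rule
\begin{align}
v_\emp(\Omega)\text{ determines }v_s(\Omega)\quad\text{for every }s\in\Sigma.\label{eq:back}
\end{align}

Next we show, by induction on the length of $w\in\mathcal W$, that
\begin{align}
\bigl(u_w(S),v_\emp(\Omega)\bigr)\text{ determines }u_\emp(Sw)\quad\text{for all }S\subset\Omega.\label{eq:u}
\end{align}
This is trivial for $w=\emp$. Assume it for $w$, and let $sw\in\mathcal W$. Taking $S=\Omega$ in \eqref{eq:u} and using \eqref{eq:free}, we get $\kappa(u_w(\Omega),v_\emp(\Omega))\gtrsim2N$. Now fix $S$ and let $T=T_e(S)$, where $e$ is the link \eqref{eq:link2} of $sw$. By Lemma~\ref{lem:transfer} and \eqref{eq:v}, the $2|S|$ field contents $(u_{sw}(S),v_s(S))$ determine both $u_w(T)$ and $v_\emp(T\cup Ss)$. Therefore
\[
|T|+|T\cup Ss|\lesssim2|S|.
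\]
Since $|T|\gtrsim|S|=|Ss|$, it follows that $|T\sd Ss|\lesssim0$. With \eqref{eq:back}, we conclude that $(u_{sw}(S),v_\emp(\Omega))$ determines $u_w(Ss)$. The induction hypothesis, applied to the set $Ss$, now gives \eqref{eq:u} for $sw$. The induction has at most $d$ steps, so the constants still depend only on $d$ and $\Lambda$.

Finally, for $w\in\mathcal W$ let
\[
D_w=\{i\in\Omega:u_w(i)=u_\emp(i)\text{ and }iw\ne i\}.
\]
The nontrivial cycles of a permutation can be properly colored with three colors. So there is a set $S\subset D_w$ with $|S|\ge|D_w|/3$ and $S\cap Sw=\emptyset$. Since $u_w(S)=u_\emp(S)$, \eqref{eq:free} and \eqref{eq:u} give
\[
|S|\lesssim\kappa\bigl(u_\emp(Sw)\,\big|\,u_\emp(S),v_\emp(\Omega)\bigr)\lesssim0 .
\]
Thus $|D_w|=O(N/h)$. By (A1), every cell outside $\bigcup_wD_w$ passes the test.

We have shown that there is a number $c$, computable from $d$ and $\Lambda$, such that for $h>c$ any solution of \eqref{eq:good} yields a model in which at most a fraction $c/h$ of the points fail. The algorithm chooses $h>\max\{16,c,c/\eta\}$. By Lemma~\ref{lem:positive}, such a model exists only if the machine halts.
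\end{proof}

\section{Corollaries of Theorem~\ref{theo:main}}\label{sec:cor}

In this section an algorithm receives a deterministic two-sender MAC as the table of its function $f$. The power $W^k$, regarded as a single channel, is again deterministic. Passing from $W$ to $W^k$ and multiplying the rates by $k$ multiplies the exponents and $C_\alpha$ by $k$. Any fixed positive gap can thus be made as large as we please.

\subsection{The exponent and its converse bounds}

\begin{cor}\label{cor:exp}
Fix $c>0$. No algorithm, given a deterministic two-sender MAC $W$ and integers $R_1,R_2$, outputs a rational number within $c$ of $E(R_1,R_2|W)$. Moreover, no algorithm enumerates from these data a sequence of rational numbers whose supremum is always within $c$ of $E(R_1,R_2|W)$. The same holds for $E(R_1+R_2|W)$.
\end{cor}

\begin{proof}
Use Theorem~\ref{theo:main} with $\Lambda=1$. Here $C_\infty=\log|\Y|$, so both exponents are at least $\gamma$ by \eqref{eq:count}. If the machine halts, the code in (a) has $\Pc=2^{-n\gamma}$, and both exponents equal $\gamma$.

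Suppose that the machine does not halt, and take a code with $M_1M_2\ge2^{n(R_1+R_2)}$. Both $|\Y|^n$ and $|A||B|$ are at most $M_1M_2$, so (b) gives $\Pc<2^{-n(\gamma+1)}$. Both exponents are then at least $\gamma+1$.

Pass to $W^k$ with $k>2c$. A sequence as in the statement would contain a number greater than $k\gamma+c$ exactly when the machine does not halt. The non-halting machines could then be enumerated, which is impossible. The first assertion is the case of a constant sequence.
\end{proof}

In particular, the exponent has no formula, single-letter or otherwise, that is valid for all MACs and can be evaluated to any precision. The second assertion says more about converses. Any effectively enumerable family of valid lower bounds on the exponent falls short of it by an arbitrarily large amount on some channel.

\subsection{The R\'enyi sum capacity}

\begin{cor}\label{cor:renyi}
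Fix a rational $\alpha>1$ and $c>0$. No algorithm, given a deterministic two-sender MAC $W$, outputs a rational number within $c$ of $C_\alpha(W)$. Nor can one compute from $W$ a length $n$ for which $(n\rho)^{-1}\log G_n$ is within $c$ of $C_\alpha(W)$.
\end{cor}

\begin{proof}
Use Theorem~\ref{theo:main} with $\Lambda\ge1/(\alpha-1)$. By \eqref{eq:theta},
\[
\log|\Y|-C_\alpha(W)=\inf_{n,A,B}\frac1n\left(\log\frac{|\Y|^n}{|f(A,B)|}+\frac1{\alpha-1}\log\frac{|A||B|}{|f(A,B)|}\right).
\]
Both logarithms are nonnegative. The right side is at most $\gamma/(\alpha-1)$ in case (a) and at least $(\gamma+1)/(\alpha-1)$ in case (b). An approximation for $W^k$ with $k>2c(\alpha-1)$ would therefore decide the halting problem. The second assertion follows because each $G_n$ can be computed to any precision.
\end{proof}

\subsection{The critical rate}

For large $R$ the counting bound is exponentially tight, since the senders may use all input words. Let
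\[
R_{\rm cr}(W):=\inf\{R:E(R|W)=R-C_\infty\}.
\]
For one sender, this critical rate above capacity is studied by Joudeh and Tan \cite{JT}.

\begin{cor}\label{cor:crit}
Fix $c>0$. No algorithm, given a deterministic two-sender MAC $W$, outputs a rational number within $c$ of $R_{\rm cr}(W)$.
\end{cor}

\begin{proof}
Take the channel in the proof of Corollary~\ref{cor:exp}. The function $E(R|W)-(R-C_\infty)$ has slopes in $[-1,0]$. At $R=R_1+R_2$ it vanishes if the machine halts and is at least one otherwise. So $R_{\rm cr}\le R_1+R_2$ in the first case and $R_{\rm cr}\ge R_1+R_2+1$ in the second. Now pass to $W^k$ with $k>2c$.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

At a given sum rate, the strong converse exponent of a two-sender MAC keeps Arimoto's form (Theorem~\ref{theo:formula}), but the regularization in that formula cannot be replaced by any computation (Theorem~\ref{theo:main} and its corollaries). The contrast with the capacity region comes from the dependence between the senders that arises on conditioning on correct decoding. When that event is exponentially rare, the dependence can grow linearly with the length, and it can be shared between distant channel uses in patterns rich enough to encode halting.

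A classical MAC is a classical-quantum MAC with diagonal output states, for which an optimal measurement may be taken diagonal. Corollary~\ref{cor:exp} therefore applies to classical-quantum MACs as well.

The alphabets in our construction grow with the Turing machine, so the results do not exclude formulas for special classes of channels. We have not shown that the exponent of a single fixed channel can be an uncomputable real number, nor that approximation within an arbitrary constant factor is impossible. These two questions are left open.

\end{document}
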